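# Minimax Dynamic Regret for Gaussian Density Estimation under Affine-Invariant Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online density estimation with Gaussians is well understood when the covariance is known. When the covariance is unknown and changes over time, existing dynamic regret bounds require bounded observations and bounded eigenvalues. We determine the minimax regret without either restriction. The data are an arbitrary sequence of $T\ge d$ vectors in $\mathbb R^d$. The comparator is any path of Gaussians that starts within affine-invariant distance $R$ of a reference and has affine-invariant length at most $P$. We prove that (i) for $d\ge2$ and $R+P\ge d/\sqrt T$, the minimax regret equals

$$d^2\log\big(2+R\sqrt T/d\big)+d^{4/3}T^{1/3}P^{2/3}+d^{3/2}(R+P)$$

up to absolute constants; (ii) a forecaster that draws one random rotation attains this bound in expectation, using $\tilde O(d^2)$ amortized operations per round; (iii) under fast drift, the regret per unit of length converges to $\sqrt{d(d^2-1)/12}$, the volume entropy of the positive definite cone; and (iv) the same rate holds with unknown drifting means, and for Student-$t$ models uniformly in the degrees of freedom.

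## I. Introduction

In online density estimation, a forecaster announces a density, observes a vector, and pays its negative log-density. Its regret is its excess loss over the best member of a model class. The same quantity is the worst-case redundancy in universal coding [2].

For Gaussians with known covariance, the static problem was analyzed by Azoury and Warmuth [3] and solved exactly by Takimoto and Warmuth [4]. Mourtada [5] characterized the regret against general sets of mean sequences. An unknown covariance is harder. Dasgupta and Hsu [6] showed that following the leader can incur linear regret even on bounded data, and they left the minimax question open. For a fixed covariance and a conjugate penalty, an optimal Student-$t$ forecaster is known [7].

Dynamic regret [8] lets the comparator move. For exp-concave losses, the rate $T^{1/3}P^{2/3}$ in the Euclidean path length is due to Baby and Wang [9], and its dependence on dimension was improved in [10], [11]. For geodesically convex losses, Hu, Wang and Abernethy [12] obtain order $\sqrt{T(1+P)}$ in the intrinsic path length. To apply any of these results to covariance matrices, one must bound the data and the spectra, and those bounds enter the regret. To our knowledge, the minimax regret without them was unknown.

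*Three obstacles.* (i) With unbounded data, an arbitrarily small movement of the comparator can gain an arbitrarily large amount of likelihood. (ii) A block of data can be nearly degenerate, so its sample covariance can be arbitrarily far from the comparator. (iii) The cone of covariance matrices has exponential volume growth. A covariance that collapses in one unknown direction must be learned without paying for a collapse in all directions.

*Closest works and positioning.* Our starting point is the work of Peng and Shen [1] on offline estimation of dynamic graphical models. They model change as $\Theta_{t+1}=\Theta_t^{1/2}e^{H_t}\Theta_t^{1/2}$ and penalize the likelihood by the affine-invariant size of the increments. In their curvature analysis, they split a likelihood difference into a geodesic part and a remainder involving $e^H-I-H$. Their guarantees are local and pass to the Frobenius norm through eigenvalue bounds. They do not consider regret. We use an unsquared version of their penalty as a potential function, and a split of the same kind to decide when a block of data must be divided.

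| Work | Comparator drift | Restrictions | Guarantee |
|---|---|---|---|
| [6] | none | bounded data, follow the leader | linear worst-case regret |
| [9]–[11] | Euclidean length | bounded data and spectra | $T^{1/3}P^{2/3}$, with factors depending on the bounds |
| [12] | geodesic length | bounded domain and gradients | $\sqrt{T(1+P)}$, likewise |
| [1] | geodesic energy | independent windows, local | offline estimation error |
| This paper | geodesic length or energy | no data or spectral bounds | minimax up to absolute constants |

*Contributions.*

- *Minimax rate.* We give matching bounds in $d,T,R,P$, with no logarithmic gap (Theorems 1 and 2).
- *Algorithm.* The upper bound is attained by an efficient mixture of Bayesian regressions.
- *Curvature.* We find the exact cost of fast drift (Theorem 3).
- *Extensions.* We cover energy budgets, unknown means and heavy tails (Corollary 1). We also show that forecasters restricted to Gaussian predictions cannot avoid linear regret (Proposition 1).

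Several ingredients are classical. These are weighting over dyadic partitions [13], [14], the cumulative-sum optimality condition for total variation penalties [15], the regression parameterization of a covariance [16], rank revelation by a random rotation [17], and geodesic convexity of the likelihood [18]. The new steps are Lemmas 1 and 3 and the induction that combines them with Lemma 2.

Section II collects background, Section III states the problem, and Section IV defines the forecaster. Section V gives the guarantees and Section VI concludes. Proofs are in the appendices.

*Notation.* The letters $c,C$ denote positive absolute constants. We write $A_{[i]}$ for the leading $i\times i$ block of $A$, $v_\pm$ for the positive and negative parts of a vector, and $\log^+=\max(\log,0)$.

## II. Preliminaries

### A. Affine-Invariant Geometry

For $A,B\succ0$, let $r(A,B)\in\mathbb R^d$ list the logarithms of the eigenvalues of $A^{-1}B$ in decreasing order. Put $\operatorname{dist}(A,B)=\|r(A,B)\|_2$. We use the following standard facts [19, Sec. III.4], [20, Chs. 4 and 6].

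**(F1)** This is the Riemannian distance with length element $\|\Theta^{-1/2}\,d\Theta\,\Theta^{-1/2}\|_F$. Congruences and inversion are isometries. The geodesic between two matrices $\succeq I$ stays $\succeq I$.

**(F2)** If the norm $g$ is invariant under permutations and sign changes, then $g\big(r(A,B')-r(A,B)\big)\le g\big(r(B,B')\big)$. In particular, $g\circ r$ is a metric.

**(F3)** $\|\log A-\log B\|_F\le\operatorname{dist}(A,B)$.

**(F4)** In the coordinates $\Theta=e^H$, the invariant volume has density

$$J(H)=\prod_{i<j}\frac{\sinh x_{ij}}{x_{ij}},\qquad x_{ij}=\tfrac12|\lambda_i(H)-\lambda_j(H)|.$$

The same formula holds on $\{\det\Theta=1\}$, with $H$ traceless.

### B. Random Matrices

**(F5)** If $G$ is an $m\times k$ standard Gaussian matrix with $1\le k\le m/2$, then $\Pr(\sigma_{\min}(G)\le t\sqrt m)\le Ct$ for all $t>0$ [21].

**(F6)** Given $n\ge Cd$ samples from $\mathcal N(0,\Theta^{-1})$, the sample covariance $\hat\Sigma$ satisfies $\|\Theta^{1/2}\hat\Sigma\Theta^{1/2}-I\|_{\rm op}\le C\sqrt{d/n}$ with probability at least $1/2$ [22]. For any centered elliptical density with scatter $\Theta^{-1}$, the same holds for a scalar multiple of Tyler's estimator [23]. The latter statement is used only in Corollary 1(iii).

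## III. Problem Formulation

### A. The Prediction Game

Let $p_\Theta$ be the density of $\mathcal N(0,\Theta^{-1})$. A forecaster is a probability density $q$ on $(\mathbb R^d)^T$, which predicts by conditioning on the past. Its regret against a path $\boldsymbol\Theta=(\Theta_1,\dots,\Theta_T)$ is

$$\operatorname{Reg}(q;x,\boldsymbol\Theta)=\sum_{t=1}^T\log p_{\Theta_t}(x_t)-\log q(x_1,\dots,x_T).$$

Let $\mathcal C(R,P)$ be the set of paths with

$$\operatorname{dist}(I,\Theta_1)\le R,\qquad\sum_{t=2}^T\operatorname{dist}(\Theta_{t-1},\Theta_t)\le P.$$

The minimax regret is

$$\mathfrak R_T(R,P)=\inf_q\ \sup_{x\in(\mathbb R^d)^T}\ \sup_{\boldsymbol\Theta\in\mathcal C(R,P)}\operatorname{Reg}(q;x,\boldsymbol\Theta).$$

By (F1), any other reference in place of $I$ gives the same value. Comparators in this class may have condition numbers exponential in $R+P$.

### B. Gaussian Predictions Do Not Suffice

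The forecaster must be allowed to predict outside the model.

**Proposition 1.** *Let $d=1$ and $T\ge2$. If every conditional density of $q$ is Gaussian, then $q$ has regret at least $T/500-1$ against $\mathcal C(\log T,0)$ on some sequence in $[-1,1]^T$.*

*Proof.* See Appendix A.

For the same class, Theorem 1 gives regret $O(\log T)$.

## IV. Chained Trees of Rotated Regressions

The forecaster takes an upper bound $B\ge R+P$, which does not enter its regret bound. Let $\varepsilon$ be the absolute constant fixed in Section V-A. Let $N$ be the least power of two with $N\ge\max(T,d/\varepsilon)$. We define a density on $N$ rounds and use its marginal on the first $T$.

Put $\eta=e^{-B}/(Nd)$. For an interval $\mathcal I$ of rounds, define

$$X_t=x_tx_t^\top+\eta I,\qquad\hat\Sigma_{\mathcal I}=\frac1{|\mathcal I|}\sum_{t\in\mathcal I}X_t,\qquad\hat\Theta_{\mathcal I}=\hat\Sigma_{\mathcal I}^{-1}.$$

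Draw one Haar-distributed orthogonal matrix $U$.

### A. The Block Predictor

Fix an interval $\mathcal I$ of length $n$ and a reference precision $0\prec W\preceq\eta^{-1}I$. Let $y_t=UW^{1/2}x_t$. For a coordinate $i$ and a ridge $s>0$, let $m_{i,s}$ be the marginal likelihood on $\mathcal I$ of the conjugate regression

$$y_{t,i}\mid y_{t,<i}\sim\mathcal N(\beta^\top y_{t,<i},\tau^{-1}),\qquad\beta\mid\tau\sim\mathcal N(0,(s\tau)^{-1}I),$$

where $\tau$ is Gamma distributed with shape and rate $s/2$.

Let $s_k=n\exp(-2^k)$, and let $\bar k$ be the least $k\ge0$ with $s_k\le\eta\lambda_{\min}(W)$. Define

$$m_{\mathcal I}(x\mid W)=(\det W)^{n/2}\prod_{i=1}^d\ \sum_{k=0}^{\bar k}\pi_k\,m_{i,s_k},\qquad\pi_k\propto2^{-k}.\tag{1}$$

Each coordinate chooses its own ridge. After the rotation, a collapse in a few directions forces a very small ridge in only a few regressions.

### B. Aggregation over Time

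Let $\mathcal I$ be a dyadic interval with halves $\mathcal I_1,\mathcal I_2$. If $|\mathcal I|<2d$, put $q_{\mathcal I}=m_{\mathcal I}$. Otherwise put

$$q_{\mathcal I}(\cdot\mid W)=\tfrac12m_{\mathcal I}(\cdot\mid W)+\tfrac12\,q_{\mathcal I_1}(\cdot\mid W)\,q_{\mathcal I_2}(\cdot\mid\hat\Theta_{\mathcal I_1}).\tag{2}$$

For each $w=N2^{-j}\ge d$, divide the rounds into consecutive blocks $\mathcal J_1,\mathcal J_2,\dots$ of length $w$, and let

$$q^{(w)}=q_{\mathcal J_1}(\cdot\mid I)\prod_{l\ge2}q_{\mathcal J_l}(\cdot\mid\hat\Theta_{\mathcal J_{l-1}}).\tag{3}$$

The forecaster $q_U$ is the mixture of the $q^{(w)}$ with weights proportional to $2^{-j}$. Every reference depends only on earlier rounds, so $q_U$ is a probability density.

### C. Complexity Analysis

At any round, $O(\log^2T)$ block predictors are active. For a given ridge $s$, all $d$ marginal likelihoods are explicit functions of the Cholesky pivots of $sI+\sum_ty_ty_t^\top$; see (6). A rank-one update costs $O(d^2)$. A new reference costs $O(d^3)$ and serves at least $d$ rounds.

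The amortized cost is therefore $O(d^2\log^2T)$ real operations per round and per ridge. If the data have norm at most $e^{B'}$, with $B'\ge0$, the number of ridges is $O(\log(2+B+B'+\log T))$. The forecaster need not know $B'$.

## V. Theoretical Analysis

### A. Cost of a Single Block

For an interval $\mathcal I$ and a path on it, define

$$\mathcal L_{\mathcal I}(\boldsymbol\Theta)=\frac12\sum_{t\in\mathcal I}\big(\langle X_t,\Theta_t\rangle-\log\det\Theta_t+d\log2\pi\big).$$

Let $V_{\mathcal I}(\boldsymbol\Theta)$ be the length of the path inside $\mathcal I$. Let $\hat{\mathcal L}_{\mathcal I}$ be the loss of the constant path $\hat\Theta_{\mathcal I}$. We also use

$$\Gamma_n(\delta)=d^2\log(1+\delta\sqrt n/d)+d^{3/2}\delta,$$

$$\|v\|_{(n)}=\min_{v=v'+v''}\big\{d\sqrt n\,\|v'\|_2+\varepsilon n\|v''\|_1\big\},\qquad D_n(A,A')=\|r(A,A')\|_{(n)}.$$

By (F2), $D_n$ is a metric. It increases with $n$, and $D_n\le d\sqrt n\operatorname{dist}$. The $\ell_1$ term reflects the fact that a collapsed direction gains likelihood only linearly in its log-eigenvalue.

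**Lemma 1 (Block regret).** *There is an absolute constant $C_0\ge1$ such that, for all $\varepsilon\in(0,1]$, $n=|\mathcal I|\ge d/\varepsilon$, all data, all references $W$ and all $Z\succ0$,*

$$\mathbb E_U[-\log m_{\mathcal I}(x\mid W)]\le\hat{\mathcal L}_{\mathcal I}+C_0\big[d^2/\varepsilon+\Gamma_n(\operatorname{dist}(W,Z))+D_n(Z,\hat\Theta_{\mathcal I})\big].$$

*Proof.* See Appendix B.

From now on, $\varepsilon=1/(200C_0)$.

### B. The Geodesically Penalized Likelihood

For $\lambda\ge0$, let

$$f_{\mathcal I}(\lambda)=\inf_{\boldsymbol\Theta}\big\{\mathcal L_{\mathcal I}(\boldsymbol\Theta)+\lambda V_{\mathcal I}(\boldsymbol\Theta)\big\}.$$

This function is concave and nondecreasing. It is finite because $X_t\succ0$. The forecaster never computes it.

**Lemma 2 (Dichotomy).** *Let $n=|\mathcal I|$. There is a number $\lambda^*_{\mathcal I}\le n\sqrt d/2$ such that:*

*(i) if $\lambda\ge\lambda^*_{\mathcal I}$, then $f_{\mathcal I}(\lambda)=\hat{\mathcal L}_{\mathcal I}$;*

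*(ii) if $0<\Delta\le\lambda<\lambda^*_{\mathcal I}$, then $f_{\mathcal I}(\lambda-\Delta)\le f_{\mathcal I}(\lambda)-\Delta^2/(2n)$.*

**Lemma 3 (Reference error).** *Let $n=|\mathcal I|$ and $\lambda\ge0$. For any path on $\mathcal I$, put $G=\mathcal L_{\mathcal I}(\boldsymbol\Theta)+\frac{10}9\lambda V_{\mathcal I}(\boldsymbol\Theta)-f_{\mathcal I}(\lambda)\ge0$. Then, for every $t\in\mathcal I$,*

$$D_n(\hat\Theta_{\mathcal I},\Theta_t)\le d^2/\varepsilon+4d\sqrt n\,V_{\mathcal I}(\boldsymbol\Theta)+100\,\varepsilon G.$$

*Proof.* See Appendices C and D.

By Lemma 2, either a constant path is optimal on a block, or lowering the penalty gains enough to pay for splitting the block. By Lemma 3, a sample covariance can be a poor reference only if the comparator has moved or has fitted the block badly. Neither lemma requires the path to stay in a neighborhood.

### C. The Minimax Regret

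Define

$$\Phi_T(R,P)=d^2+\Gamma_T(R)+d^{4/3}T^{1/3}P^{2/3}+d^{3/2}P.$$

**Theorem 1 (Upper bound).** *Let $T\ge d\ge1$ and $R+P\le B$. For every $x\in(\mathbb R^d)^T$ and every $\boldsymbol\Theta\in\mathcal C(R,P)$,*

$$\mathbb E_U\operatorname{Reg}(q_U;x,\boldsymbol\Theta)\le C\,\Phi_T(R,P).$$

*The deterministic forecaster $\bar q=\mathbb E_Uq_U$ satisfies the same bound.*

*Proof.* See Appendix E.

**Theorem 2 (Lower bound).** *Let $T\ge d\ge2$ and $R+P\ge d/\sqrt T$. There is a random path in $\mathcal C(R,P)$, with every step of length at most $P/T$, for which the following holds. If the $x_t\sim p_{\Theta_t}$ are conditionally independent given the path, every forecaster has expected regret at least $c\,\Phi_T(R,P)$. Consequently,*

$$\mathfrak R_T(R,P)\asymp d^2\log\big(2+R\sqrt T/d\big)+d^{4/3}T^{1/3}P^{2/3}+d^{3/2}(R+P).$$

**Theorem 3 (Exact cost of fast drift).** *Fix $d\ge2$. If $T>d$ and $(R+P)/T\to\infty$, then*

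$$\frac{\mathfrak R_T(R,P)}{R+P}\longrightarrow h_d:=\sqrt{\frac{d(d^2-1)}{12}}.$$

*Proof.* See Appendix F for both theorems.

*Interpretation.* The condition $R+P\ge d/\sqrt T$ excludes only classes smaller than the statistical resolution of the whole sample. Apart from the initial cost $d^2+\Gamma_T(R)$, the regret per round is bounded exactly when the average drift $P/T$ is $O(d^{-2})$. The term $d^{3/2}P$ dominates once $P/T\ge d^{-1/2}$, and Theorem 3 identifies it with the exponential growth of the cone. Since the lower bound uses Gaussian data, the minimax cumulative Kullback–Leibler risk of tracking has the same order as the adversarial regret.

### D. Energy Budgets, Unknown Means and Heavy Tails

**Corollary 1.** *Under the conditions of Theorem 2, the minimax regret remains of order $\Phi_T(R,P)$ after any one of the following changes.*

*(i) The length constraint is replaced by $\sum_t\operatorname{dist}^2(\Theta_{t-1},\Theta_t)\le P^2/T$, the energy used in [1].*

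*(ii) The comparators are $\mathcal N(\mu_t,\Sigma_t)$ with arbitrary means, the reference is $\mathcal N(0,I)$, and $\operatorname{dist}$ is replaced by $\sqrt2$ times the Fisher–Rao distance.*

*(iii) The comparators are centered Student-$t_\nu$ densities with scatter $\Theta_t^{-1}$, for a known $\nu>0$. The constants do not depend on $\nu$.*

*Proof.* See Appendix G.

## VI. Discussion and Conclusion

When drift is measured in the affine-invariant distance, Gaussian prediction needs no bounds on the data or on the spectra. Its minimax regret has three parts: the cost of locating the initial covariance, a tracking cost of Euclidean type in $d^2$ parameters, and a cost linear in the distance travelled.

*Limitations and future directions.* We determine the order of the minimax regret and its fast-drift constant, not an exactly minimax strategy as in [4]. The efficient forecaster is analyzed in expectation for sequences fixed before $U$ is drawn. The forecaster $\bar q$ handles adaptive adversaries, but we do not give an efficient way to evaluate it. Parts (ii) and (iii) of Corollary 1 concern the minimax value only. The range $T<d$ is not treated.

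## Appendix A. Proof of Proposition 1

Let $v_t$ be the predicted variance. The adversary gives $x_t$ the sign opposite to the predicted mean. Up to a common constant, the forecaster then loses at least $\frac12(x_t^2/v_t+\log v_t)$.

The adversary plays $x_t^2=1/T$ as long as $v_t\ge1.1/T$. If this lasts for all rounds, the regret against variance $1/T$ is at least $\frac T2(1/1.1-1+\log1.1)\ge T/500$.

Otherwise, it plays $x_t^2=1$ in the first round with $v_t<1.1/T$, and $x_t^2=2/T$ afterwards. Compare with variance $2/T$. Each earlier round contributes at least $-\frac12(\log2-\frac12)>-0.1$. The special round contributes at least $\frac T2(1/1.1-\frac12)+\frac12\log0.55\ge0.2T-1$. Later rounds contribute nonnegative amounts. ∎

## Appendix B. Proof of Lemma 1

Work in the coordinates $y$. The Jacobian in (1) cancels against the same factor in $\hat{\mathcal L}_{\mathcal I}$. Write $\hat\Sigma$ for the transformed $\hat\Sigma_{\mathcal I}$, and $S=\sum_ty_ty_t^\top\preceq n\hat\Sigma$. The matrix $\hat\Sigma^{-1}$ has Haar eigenvectors and eigenvalues $e^{r_1}\ge\dots\ge e^{r_d}$, where $r=r(W,\hat\Theta_{\mathcal I})$. Also $e^{r_1}\le1/(\eta\lambda_{\min}(W))$. Put $\chi=\sum_j\min(r_j^2,1)$.

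*Step 1 (one regression).* Let $Q=\min_\beta\{\sum_t(y_{t,i}-\beta^\top y_{t,<i})^2+s\|\beta\|^2\}$. Conjugacy gives

$$m_{i,s}=\frac{(2\pi)^{-n/2}}{\det(I+S_{[i-1]}/s)^{1/2}}\cdot\frac{(s/2)^{s/2}\,\Gamma(\frac{n+s}2)}{\Gamma(\frac s2)}\Big(\frac{s+Q}2\Big)^{-\frac{n+s}2},\tag{6}$$

where $\Gamma$ without a subscript is Euler's function.

Put $g(a)=\log\Gamma(a)-a\log a+a$. Then $\Gamma(a)z^{-a}=e^{g(a)}\max_\tau\tau^ae^{-\tau z}$. Since $g'(a)\ge-1/a$, we have $g(\frac s2)-g(\frac{n+s}2)\le\log(1+n/s)$. Hence, for every $(\beta,\tau)$,

$$-\log m_{i,s}\le\ell_i(\beta,\tau)+\tfrac12\log\det(I+S_{[i-1]}/s)+\tfrac s2\,b(\beta,\tau)+\log(1+n/s).\tag{7}$$

Here $\ell_i$ is the negative log-likelihood of the regression, and $b(\beta,\tau)=\tau(1+\|\beta\|^2)-1-\log\tau\ge0$.

Let $M_i=(\hat\Sigma_{[i]})^{-1}$, and choose $(\beta_i,\tau_i)$ by $M_ie_i=\tau_i(-\beta_i,1)$. These are the regressions of $\mathcal N(0,\hat\Sigma)$. Therefore $\sum_i\ell_i\le\hat{\mathcal L}_{\mathcal I}$ and $\sum_i\log\tau_i=\sum_jr_j$. Using $-\log\tau\le1/\tau-1$,

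$$b_i:=b(\beta_i,\tau_i)=\frac{\|M_ie_i\|^2}{\tau_i}-1-\log\tau_i\le\frac{\|(M_i-I)e_i\|^2}{\tau_i}.\tag{8}$$

*Step 2 (choice of ridge).* Put $a_i=1+\log(1+nb_i/d)$. Take the least $k$ with $2^k\ge a_i$, or take $\bar k$ if that is smaller. In both cases $2^k\le2a_i$.

In the first case, $s_kb_i\le d$. In the second, $s_k\le\min(1,e^{-r_1})$. Interlacing gives $\|M_ie_i\|^2/\tau_i\le e^{r_1}$ and $\tau_i\ge e^{r_d}$, so $s_kb_i\le1+\|r\|_1$.

Interlacing also gives $\log\det(I+S_{[i-1]}/s)\le d\log(1+n/s)+\|r\|_1$. Finally, $\log(1+n/s_k)\le3a_i$ and $\log(1/\pi_k)\le2a_i$. Summing (7),

$$-\log m_{\mathcal I}\le\hat{\mathcal L}_{\mathcal I}+Cd\sum_ia_i+d\|r\|_1.\tag{9}$$

*Step 3 (effect of the rotation).* Let $\Lambda_i=\max(1,\|M_i\|_{\rm op})$, $m=d-i$ and $k=\lfloor m/2\rfloor$. Let $E\in\mathbb R^{d\times k}$ hold the top $k$ eigenvectors of $\hat\Sigma^{-1}$, and let $E'$ be its last $m$ rows. From $\hat\Sigma\succeq e^{-r_{k+1}}(I-EE^\top)$ we get

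$$\|M_i\|_{\rm op}\le e^{r_{k+1}}/\sigma_{\min}^2(E'),$$

where the denominator is $1$ if $k=0$.

For $k\ge1$, $E$ has the law of $G(G^\top G)^{-1/2}$ with $G$ standard Gaussian. Thus $\sigma_{\min}(E')\ge\sigma_{\min}(G')/\|G\|_{\rm op}$, where $G'$ is the last $m$ rows of $G$. By (F5) and $\mathbb E\|G\|_{\rm op}^2\le Cd$, we have $\mathbb E\log\sigma_{\min}^{-2}(E')\le C+\log(d/m)$. Each value of $k$ occurs at most twice, and $\sum_{m=1}^d\log(d/m)\le d$. Hence

$$\sum_i\mathbb E\log\Lambda_i\le2\|r\|_1+Cd.\tag{10}$$

*Step 4 (summing over coordinates).* Interlacing and $|e^x-1|\le\max(1,e^x)\min(|x|,1)$ give $\|M_i-I\|_F^2\le\Lambda_i^2\chi$. The law of $M_i$ is invariant under orthogonal conjugation. Therefore $\mathbb E[\|(M_i-I)e_i\|^2/\Lambda_i^2]\le\chi/i$. By (8) and Jensen's inequality,

$$\mathbb Ea_i\le1+\mathbb E\log^+(1/\tau_i)+2\,\mathbb E\log\Lambda_i+\log(1+n\chi/d^2)+\log(d/i).$$

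Since $\tau_i\le\Lambda_i$ and $\sum_i\log\tau_i=\sum_jr_j$, we have $\sum_i\log^+(1/\tau_i)\le\sum_i\log\Lambda_i+\|r\|_1$. Combining this with (9) and (10),

$$\mathbb E[-\log m_{\mathcal I}]\le\hat{\mathcal L}_{\mathcal I}+C\big[d^2+d^2\log(1+n\chi/d^2)+d\|r\|_1\big].\tag{11}$$

*Step 5 (conversion to $D_n$).* Let $\delta=\operatorname{dist}(W,Z)$. By (F2), we can write $r=r(W,Z)+v'+v''$ with

$$d\sqrt n\|v'\|_2+\varepsilon n\|v''\|_1\le D_n(Z,\hat\Theta_{\mathcal I}).$$

The function $\min(|x|,1)$ is subadditive, so $\sqrt\chi\le\delta+\|v'\|_2+\|v''\|_1^{1/2}$. It follows that

$$d^2\log(1+n\chi/d^2)\le2d^2\log(1+\delta\sqrt n/d)+2d\sqrt n\|v'\|_2+d^2/\varepsilon+\varepsilon n\|v''\|_1.$$

As $n\ge d/\varepsilon$, we also have $d\|r\|_1\le d^{3/2}\delta+d\sqrt n\|v'\|_2+\varepsilon n\|v''\|_1$. Substitute both bounds into (11). ∎

## Appendix C. Proof of Lemma 2

By congruence, assume $\hat\Theta_{\mathcal I}=I$, so that $\sum_{t\in\mathcal I}X_t=nI$. Define

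$$Y_a=\sum_{t\in\mathcal I,\ t\ge a}(X_t-I),\qquad\lambda^*=\tfrac12\max_{a\in\mathcal I}\|Y_a\|_F.$$

Then $\|Y_a\|_{\rm op}\le n$, so $\lambda^*\le n\sqrt d/2$. Also $Y_a=0$ at the first round of $\mathcal I$. For $\Theta_t=e^{H_t}$, summation by parts gives the identity

$$\mathcal L_{\mathcal I}(\boldsymbol\Theta)-\hat{\mathcal L}_{\mathcal I}=\frac12\sum_{a>\min\mathcal I}\langle Y_a,H_a-H_{a-1}\rangle+\frac12\sum_t\langle X_t,e^{H_t}-I-H_t\rangle.\tag{12}$$

(i) The second term is nonnegative. By (F3), the first is at least $-\lambda^*V_{\mathcal I}(\boldsymbol\Theta)$.

(ii) Let $\lambda'=\lambda-\Delta$ and $s=(\lambda^*-\lambda')/n$. Take a maximizing index $a$. Set $H_t=H:=-sY_a/\|Y_a\|_F$ for $t\ge a$, and $H_t=0$ before. Then $\|H\|_{\rm op}\le1/2$, so $e^H-I-H\preceq H^2$. This path has length $s$, and (12) gives

$$f_{\mathcal I}(\lambda')-\hat{\mathcal L}_{\mathcal I}\le-s\lambda^*+\tfrac12ns^2+\lambda's=-\frac{(\lambda^*-\lambda')^2}{2n}.$$

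By (i), $f_{\mathcal I}(\lambda^*)=\hat{\mathcal L}_{\mathcal I}$. The chord of $f_{\mathcal I}$ over $[\lambda',\lambda^*]$ therefore has slope at least $\Delta/(2n)$. By concavity, so does the chord over $[\lambda',\lambda]$. ∎

## Appendix D. Proof of Lemma 3

Write $V=V_{\mathcal I}(\boldsymbol\Theta)$ and $\operatorname{hub}(v)=\sum_j\min(v_j^2,|v_j|)$.

*Step 1 (envelopes).* There are matrices $\Theta^-\preceq\Theta_t\preceq\Theta^+$ with $\operatorname{dist}(\Theta^\pm,\Theta_t)\le2V$ for all $t\in\mathcal I$.

To construct them, let $A\vee A'=A^{1/2}\max(I,A^{-1/2}A'A^{-1/2})A^{1/2}$, with the maximum taken spectrally. This matrix dominates both arguments, and its distance from $A$ is $\|r(A,A')_+\|_2$. Start at the first matrix of the path and put $A_t=A_{t-1}\vee\Theta_t$. Since $A_{t-1}\succeq\Theta_{t-1}$, we have $r(A_{t-1},\Theta_t)\le r(\Theta_{t-1},\Theta_t)$ entrywise. Thus the path $(A_t)$ has length at most $V$, and its endpoint serves as $\Theta^+$. Apply the same construction to the inverses to obtain $\Theta^-$.

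*Step 2 (raising the precision).* Let $\rho=r(\hat\Theta_{\mathcal I},\Theta^+)$. Choose coordinates with $\Theta^+=I$ and $\hat\Sigma_{\mathcal I}=\operatorname{diag}(e^{\rho_j})$. Add $E=\operatorname{diag}((e^{-\rho_j}-1)_+)$ to every $\Theta_t$.

This does not increase the length element in (F1), so it does not increase $V$. Because $\Theta_t\preceq I$, each log-determinant increases by at least $\log\det(I+E)$. The loss therefore decreases by at least

$$\frac n2\sum_{\rho_j<0}(e^{\rho_j}-1-\rho_j)\ge\frac n6\operatorname{hub}(\rho_-).$$

The new path is a competitor in the definition of $f_{\mathcal I}(\lambda)$. Hence $n\operatorname{hub}(\rho_-)\le6G$.

*Step 3 (lowering the precision).* Let $\rho'=r(\hat\Theta_{\mathcal I},\Theta^-)$. Choose coordinates with $\Theta^-=I$ and $\hat\Sigma_{\mathcal I}=\operatorname{diag}(e^{\rho'_j})$. Subtract $E=\operatorname{diag}(\delta_j)$ from every $\Theta_t$, where $\delta_j=\min((\rho'_j)_+,1)/10$.

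The geodesics between consecutive matrices stay $\succeq I$, and there $\Theta-E\succeq\frac9{10}\Theta$. The new length is thus at most $\frac{10}9V$. The loss changes by at most

$$\frac n2\sum_j\big(-\delta_je^{\rho_j'}-\log(1-\delta_j)\big)\le\frac n2\sum_j(-\delta_j\rho_j'+\delta_j^2)\le-\frac n{25}\operatorname{hub}(\rho'_+).$$

Hence $n\operatorname{hub}(\rho'_+)\le25G$.

*Step 4 (conclusion).* Splitting the entries of a vector at magnitude one gives

$$\|v\|_{(n)}\le d\sqrt{n\operatorname{hub}(v)}+\varepsilon n\operatorname{hub}(v)\le\frac{d^2}{4\varepsilon}+2\varepsilon n\operatorname{hub}(v).$$

By (F2), the vector $r=r(\hat\Theta_{\mathcal I},\Theta_t)$ is within Euclidean distance $2V$ of both $\rho$ and $\rho'$. Therefore

$$\|r\|_{(n)}\le\|\rho_-\|_{(n)}+\|\rho'_+\|_{(n)}+4d\sqrt nV\le\frac{d^2}{2\varepsilon}+100\varepsilon G+4d\sqrt nV.\qquad∎$$

## Appendix E. Proof of Theorem 1

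Put $A=C_0/\varepsilon+1$. Fix an absolute constant $K\ge\max(60C_0,\varepsilon^{-1/2})$ with $K^2/200\ge A+1+4C_0/\varepsilon$. Let $\lambda_n=Kd\sqrt n$, and write $\mathcal Q_{\mathcal I}(W)=\mathbb E_U[-\log q_{\mathcal I}(x\mid W)]$. All references, and all case distinctions below, depend on the data but not on $U$.

*Step 1 (one tree).* We prove by induction that, for every dyadic $\mathcal I$ of length $n\ge d/\varepsilon$, every reference $W$ and every $Z\succ0$,

$$\mathcal Q_{\mathcal I}(W)\le f_{\mathcal I}(\lambda_n)+Ad^2+C_0\big[\Gamma_n(\operatorname{dist}(W,Z))+D_n(Z,\hat\Theta_{\mathcal I})\big].\tag{13}$$

If $\lambda_n\ge\lambda^*_{\mathcal I}$, keep the first term of (2). Lemmas 1 and 2(i) then give (13). This case covers all $n\le4K^2d$.

Otherwise $n>4K^2d$, so $m=n/2\ge d/\varepsilon$. Keep the second term of (2). Write $f_j=f_{\mathcal I_j}(\lambda_m)$ and $\hat\Theta_j=\hat\Theta_{\mathcal I_j}$. Apply (13) to the left half with $(W,Z)$, and to the right half with both matrices equal to $\hat\Theta_1$.

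The matrix $\hat\Sigma_{\mathcal I}$ is the average of the two half-block covariances, and $|\log\frac{1+e^x}2|\le|x|$. Thus $D_m(\hat\Theta_{\mathcal I},\hat\Theta_1)\le D_m(\hat\Theta_1,\hat\Theta_2)$. The triangle inequality gives

$$\begin{aligned}\mathcal Q_{\mathcal I}(W)\le{}&f_1+f_2+2C_0D_m(\hat\Theta_1,\hat\Theta_2)+(2A+1)d^2\\&+C_0\big[\Gamma_n(\operatorname{dist}(W,Z))+D_n(Z,\hat\Theta_{\mathcal I})\big].\end{aligned}\tag{14}$$

Take any path on $\mathcal I$. Apply Lemma 3 with $\lambda=\lambda_m$ at the last round of $\mathcal I_1$ and at the first round of $\mathcal I_2$. Denote the two values of $G$ by $G_1,G_2$. Then

$$D_m(\hat\Theta_1,\hat\Theta_2)\le2d^2/\varepsilon+4d\sqrt m\,V_{\mathcal I}+100\varepsilon(G_1+G_2).$$

Since $200C_0\varepsilon=1$,

$$f_1+f_2+2C_0D_m(\hat\Theta_1,\hat\Theta_2)\le\mathcal L_{\mathcal I}+\big(\tfrac{10}9\lambda_m+8C_0d\sqrt m\big)V_{\mathcal I}+4C_0d^2/\varepsilon.$$

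The coefficient of $V_{\mathcal I}$ is at most $0.9\lambda_n$, because $\lambda_m=\lambda_n/\sqrt2$ and $K\ge60C_0$. Take the infimum over paths and apply Lemma 2(ii) with $\Delta=\lambda_n/10$. The left side is then at most

$$f_{\mathcal I}(\lambda_n)-K^2d^2/200+4C_0d^2/\varepsilon.$$

With (14) and the choice of $K$, this proves (13).

*Step 2 (a chain of trees).* Let $\boldsymbol\Theta\in\mathcal C(R,P)$, extended as a constant to $N$ rounds. Fix a power of two $w\in[d/\varepsilon,N]$. Apply (13) to each factor of (3). Use $Z=\Theta_1$ in the first block and $Z=W$ in the others.

Apply Lemma 3 with $\lambda=\lambda_w$ at both ends of every block. The $D_w$ terms then sum to at most

$$\frac{2d^2N}{\varepsilon w}+8d\sqrt wP+200\varepsilon\sum_lG_l.$$

Using $200C_0\varepsilon=1$ again, the terms $f_{\mathcal J_l}(\lambda_w)$ cancel. The mixture over $w$ costs at most $\log(2N/w)$. Hence

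$$\mathbb E_U[-\log q_U]\le\mathcal L_{[1,N]}(\boldsymbol\Theta)+C\big[\Gamma_N(R)+d\sqrt wP+d^2N/w\big].$$

Choose $w$ within a factor two of the point of $[d/\varepsilon,N]$ nearest to $(dN/P)^{2/3}$, with $w=N$ if $P=0$. Then

$$d\sqrt wP+d^2N/w\le C\big(d^2+d^{4/3}N^{1/3}P^{2/3}+d^{3/2}P\big).$$

*Step 3 (removing the ridge and the padding).* We have $\Theta_t\preceq e^BI$. So $\mathcal L_{[1,N]}$ exceeds the comparator's true loss by $\frac\eta2\sum_t\operatorname{tr}\Theta_t\le\frac12$. Also $N\le CT$. This proves the bound for every sequence of length $N$.

Now fix $x_1,\dots,x_T$. Draw the remaining observations $z$ independently from $p_{\Theta_T}$, and call their joint density $p(z)$. Jensen's inequality gives

$$\log q_U(x_{1:T})\ge\mathbb E_z\log\big(q_U(x_{1:T},z)/p(z)\big).$$

Averaging over $U$ transfers the bound to the first $T$ rounds. Finally, $-\log\bar q\le\mathbb E_U[-\log q_U]$. ∎

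## Appendix F. Proofs of Theorems 2 and 3

Let $v(\delta)$ be the volume of a ball of radius $\delta$ in $\{\det\Theta=1\}$. This manifold has dimension $d(d+1)/2-1\ge d^2/2$. Let $\mathsf I(n,\delta)$ be the mutual information between a uniform point $\Theta$ of such a ball and $n$ independent samples from $p_\Theta$. Every forecaster has expected regret at least $\mathsf I(n,\delta)$ on these samples.

### A. Proof of Theorem 2

*Step 1 (volume growth).* In the notation of (F4), with eigenvalues in decreasing order,

$$\sigma(H):=\sum_{i<j}x_{ij}=\frac12\sum_i(d+1-2i)\lambda_i(H)\le h_d\|H\|_F.\tag{15}$$

Equality holds for some nonzero traceless $H$.

Let $H$ be uniform in the traceless Frobenius unit ball. Let $\xi=|\lambda_i(H)-\lambda_j(H)|$ for a uniform pair $i<j$. Since $\sum_{i<j}(\lambda_i-\lambda_j)^2=d\|H\|_F^2$, we have $\mathbb E\xi^2\ge c/d$.

The direction of $H$ is that of a standard Gaussian traceless symmetric matrix $G$. This direction is independent of $\|G\|_F$, and $\mathbb E\operatorname{tr}G^4\le Cd^3$ while $\mathbb E\|G\|_F^4\ge cd^4$. Hence $\mathbb E\operatorname{tr}H^4\le C/d$ and $\mathbb E\xi^4\le C/d^2$. Hölder's inequality gives $\mathbb E\xi\ge c/\sqrt d$, so $\mathbb E\sigma(H)\ge cd^{3/2}$.

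The density $J$ increases along rays, and $x/2-1\le\log(\sinh x/x)\le x$. By Jensen's inequality and (15), for $0<\zeta\le\min(\delta,\sqrt d)$,

$$\log\frac{v(\delta)}{v(\zeta)}\ge\frac{d^2}2\log\frac\delta\zeta+\big(cd^{3/2}\delta-2d^2\big)_+.\tag{16}$$

*Step 2 (information in one block).* Suppose an estimator of determinant one is within $\zeta\le\delta$ of $\Theta$ with probability at least $p$. If the data were independent of $\Theta$, this probability would be at most $v(\zeta)/v(\delta)$. Data processing gives the continuum Fano inequality [24]:

$$\mathsf I(n,\delta)\ge p\log\big(v(\delta)/v(\zeta)\big)-\log2.\tag{17}$$

Assume $n\ge d/4$ and $\delta\ge d/(16\sqrt n)$. Let $M$ be a large absolute integer. With $Mn$ samples, (F6) provides $p=1/2$ and $\zeta=Cd/\sqrt{Mn}$. Normalizing the estimator to determinant one only reduces its distance from $\Theta$.

For $M$ large enough, $\zeta\le\sqrt d$ and $\log(\delta/\zeta)\ge8+\log(1+\delta\sqrt n/d)$. Conditional independence gives $\mathsf I(Mn,\delta)\le M\,\mathsf I(n,\delta)$. By (16) and (17),

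$$\mathsf I(n,\delta)\ge c\big(d^2+\Gamma_n(\delta)\big).\tag{18}$$

*Step 3 (a random multiplicative path).* For an integer $1\le m\le T/d$, put $w=\lfloor T/(2m)\rfloor\ge T/(4m)$ and $\delta=wP/T$. Start from $A_0=I$, and let

$$A_j=A_{j-1}^{1/2}\,\Xi_j\,A_{j-1}^{1/2},$$

where the $\Xi_j$ are independent and uniform in the determinant-one ball of radius $\delta$ about $I$.

Stage $j$ lasts $2w$ rounds. It starts at $A_{j-1}$, follows the geodesic to $A_j$ in $w$ equal steps, and equals $A_j$ in its last $w$ rounds. After stage $m$ the path is constant. Every step has length at most $P/T$.

Given everything before stage $j$, the expected regret in that stage is at least the mutual information between $\Xi_j$ and the data of the stage. By (F1), this is at least $\mathsf I(w,\delta)$. The remaining rounds contribute nonnegative expected regret. Since $w\ge d/4$ and $\delta\sqrt w\ge P\sqrt T/(8m^{3/2})$, (18) gives

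$$\mathbb E\operatorname{Reg}\ge c\big(md^2+d^{3/2}P\big)\quad\text{whenever}\quad m^{3/2}\le2P\sqrt T/d.\tag{19}$$

*Step 4 (collecting the terms).* Suppose $P\ge d/(2\sqrt T)$, and put $m_*=(P\sqrt T/d)^{2/3}$. Then $d^2m_*=d^{4/3}T^{1/3}P^{2/3}$. If $1\le m_*\le T/d$, use (19) with $m=\lfloor m_*\rfloor$. Otherwise $d^2m_*\le d^2+d^{3/2}P$, and we use $m=1$. In both cases the expected regret is at least $c\,\Phi_T(0,P)$.

If $R\ge d/(2\sqrt T)$, a random constant path and (18) give $c(d^2+\Gamma_T(R))$.

At least one of these two cases applies. If either parameter is below $d/(2\sqrt T)$, its terms in $\Phi_T$ are $O(d^2)$. The better of the available constructions proves the lower bound, and Theorem 1 gives the matching upper bound. ∎

### B. Proof of Theorem 3

*Lower bound.* By (F4) and the equality case of (15), $\delta^{-1}\log v(\delta)\to h_d$ as $\delta\to\infty$.

Draw $\Theta$ uniformly from the determinant-one ball of radius $R+P$. Move to it along a geodesic, using the budget $R$ in round one and the budget $P$ in round two, and then stay there. This leaves at least $d$ samples from $p_\Theta$.

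Their sample covariance is almost surely invertible. The distance of its normalized inverse from $\Theta$ has a law that does not depend on $\Theta$. So (17) holds for every $p<1$, with some $\zeta=\zeta(d,p)$. Let $R+P\to\infty$ and then $p\to1$.

*Upper bound.* Fix $a>h_d$. Since $J(H)\le e^{h_d\|H\|_F}$, the function $e^{-a\operatorname{dist}(A,\cdot)}$ is integrable on the full cone. Its integral does not depend on $A$. Use it as the transition kernel of a random walk started at $I$, and let $q$ be the resulting mixture of Gaussian paths.

Given a comparator, restrict the mixture to paths with $\frac12\Theta_t\preceq\Theta'_t\preceq\Theta_t$. Each of these order intervals has the same positive invariant volume. On it, $p_{\Theta'_t}\ge2^{-d/2}p_{\Theta_t}$ and $\operatorname{dist}(\Theta'_t,\Theta_t)\le\sqrt d$. Hence

$$\mathfrak R_T(R,P)\le a(R+P)+C(d,a)\,T.$$

Divide by $R+P$, take the limit, and let $a\downarrow h_d$. ∎

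## Appendix G. Proof of Corollary 1

*(i)* By the Cauchy–Schwarz inequality, the energy class is contained in $\mathcal C(R,P)$. It contains the paths of Theorem 2.

*(ii)* We use the embedding of Calvo and Oller [25]. Put $\tilde x=(1,x)$, and map $\mathcal N(\mu,\Sigma)$ to $\tilde\Theta=(\mathbb E\,\tilde x\tilde x^\top)^{-1}$. Then

$$\tilde x^\top\tilde\Theta\tilde x=1+(x-\mu)^\top\Sigma^{-1}(x-\mu),\qquad\det\tilde\Theta=\det\Sigma^{-1}.$$

The induced length element is $\sqrt2$ times the Fisher element. So $\sqrt2$ times the Fisher–Rao distance dominates the embedded distance, and it equals $\operatorname{dist}$ on centered Gaussians. The lower bound therefore follows from Theorem 2.

For the upper bound, use $\tilde X_t=\tilde x_t\tilde x_t^\top+\eta(0\oplus I)\succ0$. Each block average $\tilde\Sigma$ is the second-moment matrix of a Gaussian $\mathcal N(\hat\mu,\hat\Sigma)$ with $\hat\Sigma\succeq\eta I$. The Gaussian loss and the embedded loss differ by a constant per round. Thus Lemmas 2 and 3 and Appendix E apply in dimension $d+1$. It remains to provide a block predictor that satisfies (11), with $r$ and $\chi$ computed from the embedded matrices.

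Given a reference $(\mu_0,\Sigma_0)$, put $y=U\Sigma_0^{-1/2}(x-\mu_0)$ and define $\bar k$ using $W=\Sigma_0^{-1}$. In these coordinates the embedded reference is the identity. Add an intercept $\alpha\mid\tau\sim\mathcal N(0,(s'\tau)^{-1})$ to each regression. Independently for each coordinate, mix over $s'=n\exp(-2^{k'})$, $k'\ge0$, with weights $2^{-k'-1}$.

By Fischer's determinant inequality, (7) acquires at most the extra terms $\frac12\log(1+n/s')+\frac{s'}2\tau\alpha^2$. The matrix $\hat\Sigma^{-1}$ is a principal submatrix of $\tilde\Sigma^{-1}$, and $S/n$ is dominated by a principal submatrix of $\tilde\Sigma$. By interlacing, Steps 2–4 of Appendix B bound the original terms as before.

Take the least $k'$ with $2^{k'}\ge1+\log(1+n\tau_i\alpha_i^2)$. The extra terms and the mixture weight then cost at most $C(1+\log(1+n\tau_i\alpha_i^2))$. Moreover,

$$\sum_i\tau_i\alpha_i^2=\hat\mu^\top\hat\Sigma^{-1}\hat\mu=\big(\tilde\Sigma^{-1}+\tilde\Sigma-2I\big)_{11}\le\max_j\big(e^{r_j}+e^{-r_j}-2\big)\le e^{\|r\|_1}\chi.$$

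By concavity, the total extra cost is at most $Cd\big(1+\|r\|_1+\log(1+n\chi/d)\big)$. Since $\log(1+n\chi/d)\le d\log(1+n\chi/d^2)$, this is absorbed in (11).

*(iii)* A Student-$t_\nu$ vector is a Gaussian vector multiplied by an independent positive scalar. Theorem 1 says that $\bar q\ge e^{-C\Phi_T(R,P)}\prod_tp_{\Theta_t}$ everywhere, for every comparator. Applying the random rescaling to both sides preserves this inequality, which gives the upper bound.

The proof of Theorem 2 uses only linear equivariance of the model and (F6). Both hold for Student-$t_\nu$ data, with constants independent of $\nu$. ∎
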